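\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[english]{babel}

\newcommand\R{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}{Definition}

\begin{document}

\begin{frontmatter}
\title{Observability for Reaction--Diffusion Systems with Sparse Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the system $\partial_tu=\Delta u+f(t,x,u)$ on $\R^d$, where $f$ is globally Lipschitz in $u$ with constant $L$ and the initial data consist of at most $s$ point masses in a ball of radius $R$. We prove that, for every $T>0$, the values of $u(T)$ on a sufficiently fine cubic array of sensors, concentric with the ball, determine the initial data. In each fixed dimension the number of sensors is polynomial in $s$, $LT$ and $R^2/T$. One array serves for all such $f$, and nothing is assumed about the signs, sizes or separation of the masses. For data of bounded total variation the recovery is H\"older stable, with an exponent that depends only on $s$. The main step is a doubling inequality of Tur\'an type: if $\partial_tw=\Delta w+Vw$, $w(0)$ is a sum of $k$ point masses and $\int_0^t\|V\|_\infty\le1/4$, then $\|w(t/2)\|_1\le\exp((10k)^{43})\|w(t)\|_1$. The exponent $43$ is not optimized, and we make no claim about the computational cost of recovery.
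\end{abstract}
\end{frontmatter}

\section{Introduction and Results}

A sparse vector can be recovered from a small number of linear measurements \cite{CRT}. Tarfulea \cite{Ta} asked whether this remains true when the vector first evolves under a nonlinear differential equation. He considered $\dot x=f(t,x)$, with Lipschitz constant $L$, and a matrix $A$ with restricted isometry constant $\delta_{2s}$. He showed that $Ax(T)$ determines an $s$-sparse $x(0)$ if $T<L^{-1}\ln(1+\sqrt{1-\delta_{2s}}/\|A\|)$, and he obtained stable recovery under a similar restriction. For a discretized diffusion these times tend to zero as the mesh is refined. This leaves out a basic instance of the problem, which is to locate a few sources of substances that diffuse and react.

We treat that instance in the continuum, in every dimension and at every time. Let $u(t,x)\in\R^m$ solve
\begin{equation}\label{pde}
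\partial_tu=\Delta u+f(t,x,u)\ \mbox{ in }(0,T]\times\R^d;\qquad u(0)=u^0.
\end{equation}
Throughout, $f$ is measurable, $f(\cdot,\cdot,0)$ is bounded, and
$$|f(t,x,u)-f(t,x,\tilde u)|\le L|u-\tilde u|.$$
We fix a point $x_0$ and a radius $R>0$. The datum $u^0$ is called \emph{$s$-sparse} if $u^0=\sum_{i=1}^sa_i\delta_{\xi_i}$ with $a_i\in\R^m$ and $|\xi_i-x_0|\le R$. Solutions are understood through Duhamel's formula with the heat kernel $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. Picard iteration gives exactly one solution that is bounded by a multiple of $1+G_t*|u^0|$, and it is continuous for $t>0$. The observations are the readings of $(2J+1)^d$ point sensors at a single time:
\begin{equation}\label{obs}
b=Au(T):=\big(u(T,x_0+hj)\big)_{j\in\{-J,\dots,J\}^d}.
\end{equation}
The two questions of \cite{Ta} now take the following form.

{\bf Question 1:} Do finitely many sensors determine every $s$-sparse $u^0$, and how many are enough?

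{\bf Question 2:} How accurately do noisy readings determine $u^0$?

The difficulty is that the atoms of two competing data can be arbitrarily close and can cancel to high order. The linear part of the signal is then far below the Gronwall bound for the effect of $f$, however small $LT>0$ may be.

Much is known for linear equations. Finite-dimensional systems are treated in \cite{DY}, and the identification of sparse initial data for the heat equation by convex optimization in \cite{CVZ,LVW}. Recent results on sources that act over time, such as \cite{JZ,WL}, use time traces of the solution. When $f=0$, our problem is one of super-resolution; see \cite{Do,BGY} for the effect of nearly colliding atoms and \cite{KR} for positive atoms in several variables. In that case $u(T)/G_T$ is an exponential sum, so Prony's method and the inequalities of Tur\'an and Nazarov \cite{Tu,Na} apply. A reaction term destroys this algebraic structure.

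For nonlinear equations there are numerical methods for source identification \cite{MT}. For a scalar equation on the line one can count zeros by Sturm's principle \cite{An}, a tool that is not available for general systems or for $d\ge2$. The theory of determining nodes \cite{FT} concerns stationary solutions and long-time behavior. The general theorems of \cite{AAS} give recovery from finitely many measurements on a compact subset of a manifold, for a fixed forward map with injective differential. In the natural parametrization of our problem, this excludes colliding or vanishing atoms. We know of no earlier bound on the number of sensors, even a non-explicit one, for a general Lipschitz $f$ and $d\ge2$.

\begin{Def}[after \cite{Ta}]
The pair \eqref{pde}--\eqref{obs} is $s$-sparse observable at time $T$ if distinct $s$-sparse data always produce distinct observations.
\end{Def}

We write $\|\cdot\|_p$ for the norm of $L^p(\R^d)$, and $\|b\|_\infty$ for the largest length of a reading. Put
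$$\beta:=(20s)^{43},\qquad N:=(1+LT)\Big(\beta+LT+\frac{R^2}{T}\Big).$$
Our first result answers Question 1.

\begin{thm}\label{observable}
There is a constant $C$, depending only on $d$, with the following property. Let $T>0$, $J\ge CN$ and $0<h\le\sqrt{T/(CN)}$. Then \eqref{pde}--\eqref{obs} is $s$-sparse observable at time $T$. Moreover, any two solutions $u,\tilde u$ with $s$-sparse data satisfy, for $0<t\le T$,
\begin{equation}\label{main}
\|u(t)-\tilde u(t)\|_1\le T^{d/2}\Big(\frac{T}{Nh^2}\Big)^{CN}\Big(\frac Tt\Big)^{2\beta}\|Au(T)-A\tilde u(T)\|_\infty .
\end{equation}
\end{thm}

The array depends on $f$ only through $L$. The number of sensors does not depend on $h$, so the array can be placed in an arbitrarily small neighborhood of $x_0$.

For Question 2, suppose that $b=Au(T)+e$ with $\|e\|_\infty\le\epsilon$, and consider the problem
$$(P^\epsilon)\qquad\mbox{Find an $s$-sparse $u^*$ whose solution $\tilde u$ satisfies }\|b-A\tilde u(T)\|_\infty\le\epsilon .$$
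It has $s(d+m)$ real unknowns. Let $\|\cdot\|_{TV}$ be the total variation norm. Let $\|\cdot\|_{BL}$ be the bounded Lipschitz norm, obtained by testing against $1$-Lipschitz functions $\varphi:\R^d\to\R^m$ with $|\varphi|\le1$.

\begin{thm}\label{recover}
Let $J$ and $h$ be as in Theorem~\ref{observable}, let $u^0$ be $s$-sparse, and let $0<\epsilon\le1$. Every solution $u^*$ of $(P^\epsilon)$ satisfies
$$\|u^*-u^0\|_{BL}\le C_0\big(1+\|u^0\|_{TV}+\|u^*\|_{TV}\big)\,\epsilon^{1/(4\beta+1)}.$$
If the atoms of $u^0$ and $u^*$ lie in a common set, such as a grid, whose points are at least $\varrho$ apart, where $0<\varrho\le1$, then
$$\|u^*-u^0\|_{TV}\le C_0\,\varrho^{-4\beta}\epsilon .$$
The constant $C_0$ depends only on $d,s,L,R,T$ and $h$.
\end{thm}

Thus, as in linear super-resolution, the cost of a finer resolution is a power whose exponent depends only on the number of sources. Both theorems rest on an inequality for the linear system
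\begin{equation}\label{lin}
\partial_tw=\Delta w+V(t,x)w,\qquad w(0)=w^0,
\end{equation}
where $V$ is a measurable $m\times m$ matrix function, measured in the operator norm.

\begin{thm}\label{doubling}
Let $w^0$ be a measure supported on a set $S\subset\R^d$ of at most $k$ points, and suppose that $\int_0^t\|V(t')\|_\infty\,dt'\le1/4$. Then
\begin{equation}\label{dbl}
\|w(t/2)\|_1\le e^{(10k)^{43}}\|w(t)\|_1 .
\end{equation}
Moreover, for every Borel set $\Omega\subset\R^d$,
\begin{equation}\label{loc}
\int_\Omega|w(t,x)|\,dx\le e^{(10k)^{43}}\|w(t)\|_1\,\max_{\xi\in S}\Big(\int_\Omega G_t(x-\xi)\,dx\Big)^{1/2}.
\end{equation}
\end{thm}

The constant does not depend on $d$, on $m$, or on the positions and amplitudes of the atoms. Known doubling inequalities and lower bounds for parabolic equations \cite{Po,EFV,KX} involve a ratio of two norms of the solution, and for general data this ratio can be arbitrarily large. Theorem~\ref{doubling} bounds such a ratio by the number of atoms. Tur\'an's lemma does the same for exponential sums.

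Section~\ref{examples} shows that $J$ and the exponents in Theorems~\ref{recover} and~\ref{doubling} must depend at least linearly on the number of atoms. So the polynomial form of the bounds is correct, although we do not determine the best power. The same section shows that it is essential for the reaction term to act pointwise.

\section{Proofs of Results}

We deduce Theorems~\ref{observable} and~\ref{recover} from Theorem~\ref{doubling}, and then prove the latter. Two standard facts are used repeatedly.

First, let $0\le t'<t$ and $\omega=\int_{t'}^t\|V\|_\infty$. Iterating Duhamel's formula for \eqref{lin} gives the pointwise bounds
\begin{equation}\label{duh}
\begin{split}
|w(t)-G_{t-t'}*w(t')|&\le(e^\omega-1)\,G_{t-t'}*|w(t')|,\\
|w(t)|&\le e^\omega\, G_{t-t'}*|w(t')|.
\end{split}
\end{equation}

Second, let $\gamma$ be the standard Gaussian measure on $\R^d$ and let $\mathcal H=-\frac12(\Delta_\eta-\eta\cdot\nabla_\eta)$. This operator is self-adjoint and nonnegative on $L^2(\gamma)$, and Nelson's hypercontractivity theorem \cite{Ne} gives
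\begin{equation}\label{nelson}
\|e^{-(\ln3)\mathcal H}g\|_{L^4(\gamma)}\le\|g\|_{L^2(\gamma)} .
\end{equation}
We shall use two changes of variables that carry the heat semigroup to $e^{-\tau\mathcal H}$. Duhamel's formula and \eqref{duh} carry over with them.

\subsection{Proof of Theorem~\ref{observable}}

By translation and parabolic scaling we may take $x_0=0$ and $T=1$. In this subsection $C,C_1,C_2$ depend only on $d$, and $C$ may change from line to line.

The difference $w=u-\tilde u$ solves \eqref{lin} with $V=(f(t,x,u)-f(t,x,\tilde u))w^{\mathsf T}/|w|^2$, where $V=0$ if $w=0$. Thus $|V|\le L$, and $w^0$ has at most $2s$ atoms. We may assume that $w^0\ne0$.

Put $t_0=1/(4+4L)$ and $\Lambda=\beta+L+R^2$, so that $N=(1+L)\Lambda$. Apply \eqref{dbl} at the times $2^{-i}t_0$, and apply \eqref{duh} between these times and on $[t_0,1]$. This gives
\begin{equation}\label{power}
\|w(t)\|_1\le e^Lt^{-2\beta}\|w(t_0)\|_1,\qquad0<t\le1 .
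\end{equation}
Since $w(t)\to w^0$ weakly as $t\to0$, we have $w(t_0)\ne0$. It remains to bound $\|w(t_0)\|_1$ by the readings.

\emph{Step 1: propagation to time $1$.} We use Poon's frequency function \cite{Po}. For a parameter $0<a\le1/8$, set
$$\sigma=1+a-t,\qquad\tau=-\ln\sigma,\qquad v(\tau,\eta)=w(t,\sqrt{2\sigma}\,\eta).$$
Then $\partial_\tau v=-\mathcal Hv+\sigma Vv$. With norms and inner products taken in $L^2(\gamma)$, let
$$\Phi(t)=\|v\|=\Big(\int|w(t)|^2G_\sigma\,dx\Big)^{1/2},\qquad Q(t)=\frac{\langle\mathcal Hv,v\rangle}{\|v\|^2}.$$
The term $\sigma Vv$ is locally bounded in $L^2(\gamma)$. By maximal regularity, $\Phi$ and $Q$ are locally absolutely continuous as long as $v\ne0$, and the classical computation of \cite{BT} gives
\begin{equation}\label{freq}
\begin{gathered}
|\partial_\tau\ln\Phi+Q|\le L\sigma,\\
\partial_\tau Q=\frac{-2\|(\mathcal H-Q)v\|^2+2\langle(\mathcal H-Q)v,\sigma Vv\rangle}{\|v\|^2}\le\frac{L^2\sigma^2}2 .
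\end{gathered}
\end{equation}

By \eqref{loc}, at least half of $\|w(t_0)\|_1$ comes from the ball $|x|\le R+C\sqrt\beta$. The Cauchy--Schwarz inequality on this ball gives $\|w(t_0)\|_1\le e^{C\Lambda}\Phi(t_0)$. In the other direction, \eqref{duh} and \eqref{dbl} give
$$\Phi(t_0/2)\le C\|w(t_0/2)\|_2\le Ct_0^{-d/4}\|w(t_0/4)\|_1\le e^{C\Lambda}\|w(t_0)\|_1 .$$
Hence $\Phi(t_0/2)\le e^{C\Lambda}\Phi(t_0)$. By the first part of \eqref{freq}, $Q\le C\Lambda/t_0\le CN$ at some time in $(t_0/2,t_0)$. By the second part and $L^2\le N$, the bound $Q\le CN$ persists afterwards, and it prevents $\Phi$ from vanishing. Integrating the first part again, we obtain
\begin{equation}\label{growth}
\Phi(t')\le\Big(\frac{1+a-t'}{1+a-t}\Big)^{CN}\Phi(t),\qquad t_0\le t'\le t\le1 .
\end{equation}
In particular,
\begin{equation}\label{end}
\|w(t_0)\|_1\le a^{-CN}\Phi(1).
\end{equation}

\emph{Step 2: concentration.} Let $1-a\le t\le1$. By \eqref{duh}, \eqref{nelson} and \eqref{growth},
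$$\|v\|_{L^4(\gamma)}\le e^L\Phi(t-2\sigma)\le e^{CN}\Phi(t).$$
By the Cauchy--Schwarz inequality, the mean of $e^{|\eta|^2/8}$ under the probability measure $|v|^2d\gamma/\Phi(t)^2$ is therefore at most $e^{CN}$. Jensen's inequality yields
\begin{equation}\label{conc}
\int e^{|x|^2/(2\sigma N)}|w(t)|^2G_\sigma\,dx\le C\,\Phi(t)^2 .
\end{equation}
Taking $t=1$, we see that at least half of the integral $\Phi(1)^2$ comes from the ball $|x|\le C_1\sqrt{Na}$.

\emph{Step 3: sampling.} Put $\delta=a/N$, so that $L\delta\le1$. Differentiate Duhamel's formula on $[1-\delta,1]$, and use \eqref{duh} and $|\nabla G_t|\le Ct^{-1/2}G_{2t}$. The result is
$$|\nabla w(1)|\le C\delta^{-1/2}G_{2\delta}*|w(1-\delta)| .$$
Suppose that $dh^2\le\delta$, and let $x'$ be a point of $h\mathbb Z^d$ nearest to $x$. Since $G_{2\delta}(\cdot+y)\le CG_{3\delta}$ for $|y|\le\sqrt\delta$,
$$|w(1,x)-w(1,x')|^2\le C\frac{h^2}\delta\,\big(G_{3\delta}*|w(1-\delta)|^2\big)(x).$$
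Integrate against $G_a$. We have $G_{a+3\delta}\le e^{|x|^2/(2(a+\delta)N)}G_{a+\delta}$, so \eqref{conc} and \eqref{growth} give
$$\int|w(1,x)-w(1,x')|^2G_a(x)\,dx\le C\frac{h^2}\delta\Phi(1-\delta)^2\le C\frac{h^2}\delta\Phi(1)^2 .$$

No constant so far depends on $a$. Choose $a=C_2Nh^2$, with $C_2\ge d$ so large that the last bound is at most $\Phi(1)^2/8$. If the constant in the theorem is large enough, then $a\le1/8$, and $x'$ is a sensor whenever $|x|\le C_1\sqrt{Na}=C_1\sqrt{C_2}\,Nh$. By Step 2,
$$\tfrac12\Phi(1)^2\le2\|Aw(1)\|_\infty^2+\tfrac14\Phi(1)^2 .$$
Thus $\Phi(1)\le3\|Aw(1)\|_\infty$. Together with \eqref{power} and \eqref{end}, this proves \eqref{main}. It also shows that $Aw(1)\ne0$, which is observability.\qed

\subsection{Proof of Theorem~\ref{recover}}

Let $w=\tilde u-u$ and $w^0=u^*-u^0$. Since $\|Aw(T)\|_\infty\le2\epsilon$, inequalities \eqref{main} and \eqref{duh} give, for $0<t\le T$,
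\begin{equation}\label{smooth}
\|G_t*w^0\|_1\le C't^{-2\beta}\epsilon+(e^{Lt}-1)\|w^0\|_{TV},
\end{equation}
where $C'$ depends only on $d,s,L,R,T,h$. Also, $\|w^0-G_t*w^0\|_{BL}\le\sqrt{2dt}\,\|w^0\|_{TV}$. The choice $t=T\epsilon^{2/(4\beta+1)}$ gives the first estimate.

In the separated case, the open balls of radius $\varrho/2$ about the atoms of $w^0$ are disjoint. The mass of $G_t$ outside $|x|<\varrho/2$ is at most $8dt/\varrho^2$, so
$$\|G_t*w^0\|_1\ge(1-16dt/\varrho^2)\|w^0\|_{TV}.$$
Take $t=c\varrho^2$, with $c=c(d,L,T)\le T$ so small that $16dc+e^{Lc}-1\le1/2$. Then \eqref{smooth} gives the second estimate.\qed

\subsection{Proof of Theorem~\ref{doubling}}

As time passes, groups of atoms merge into clusters that behave like multipoles. A direct argument loses a constant factor in the order of the multipole at each merger, which leads to an order exponential in $k$. We arrange to lose a constant factor only when the number of atoms doubles. The analytic tools are classical: logarithmic convexity in the manner of Agmon and Nirenberg \cite{AN}, and Gaussian weights as in \cite{Po,EKPV}. The choice of radii below is in the spirit of Cartan's lemma.

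Set $V=0$ after the time $t$ of the theorem, so that $\int_0^\infty\|V\|_\infty\le1/4$. We may assume that $w^0\neq0$ and that $S$ is its support. For $X\subset S$, let $w_X$ solve \eqref{lin} with the restriction of $w^0$ to $X$ as initial datum. Then $w_X$ is additive over disjoint sets. All balls $B(z,r)$ are closed.

\subsubsection*{Gaussian norms}

For $z,p\in\R^d$ and $\lambda>0$, define
$$\|w_X\|_{z,p,\lambda}^2=\int|w_X(t,x)|^2\,\frac{e^{p\cdot(x-z)-t|p|^2}}{G_t(x-z)}\,dx,\qquad t=\frac1{4\lambda}.$$
Large $\lambda$ corresponds to early times. When $V=0$, a unit atom at $\xi$ has norm $e^{\lambda|\xi-z|^2+p\cdot(\xi-z)}$. So the growth rate in $\lambda$ measures the squared distance of the atoms from $z$.

\begin{lem}\label{norms}
Let $X\subset S$, $y,z,p,q\in\R^d$, $\lambda>0$ and $t=1/(4\lambda)$. The norms are finite and continuous in $\lambda$, and they have the following properties.
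\begin{enumerate}
\item[(a)] $\|w_X\|_{y,q,\lambda}=e^{\lambda|z-y|^2+q\cdot(z-y)}\|w_X\|_{z,\,q+2\lambda(z-y),\,\lambda}$.
\item[(b)] $\|w_X\|_{z,p,\lambda}\le2\|w_X\|_{z,p,\mu}$ for $\mu\ge\lambda$. If $X=\{z\}$, this holds for all $\mu>0$.
\item[(c)] $\|w_X\|_{z,p,\lambda}\le2e^{|p-q|^2/(8\lambda)}\|w_X\|_{z,q,3\lambda}$.
\item[(d)] For $a\in\R$, the maximum of $\mu^{-a}\|w_X\|_{z,p,\mu}$ over a compact interval of positive $\mu$ is at most three times the larger of its endpoint values.
\item[(e)] $\|w_X\|_{z,0,\lambda}^3\le4\|w_X(t)\|_1\|w_X\|_{z,0,3\lambda}^2$.
\item[(f)] $\int_\Omega|w_X(t)|\,dx\le\|w_X\|_{z,0,\lambda}\big(\int_\Omega G_t(x-z)\,dx\big)^{1/2}$ for Borel sets $\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows by expanding the squares in the weight, and (f) is the Cauchy--Schwarz inequality. For the rest, put
$$v_p(\tau,\eta)=\frac{w_X(t,x)}{G_t(x-z)},\qquad x=z+2tp+\sqrt{2t}\,\eta,\qquad\tau=\ln t .$$
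A direct computation gives
$$\|w_X\|_{z,p,\lambda}=\|v_p(\tau)\|_{L^2(\gamma)},\qquad\partial_\tau v_p=-\mathcal Hv_p+tVv_p,$$
and we have $\int t\|V\|_\infty\,d\tau\le1/4$. By \eqref{duh}, $v_p$ grows at most exponentially in $\eta$, locally uniformly in $\tau$. This gives finiteness and continuity.

The first claim of (b) follows from \eqref{duh}, because $e^{-\tau\mathcal H}$ is a contraction. If $X=\{z\}$, then by \eqref{duh} the ratio of $|v_p|$ to the size of the atom lies between $2-e^{1/4}$ and $e^{1/4}$. This gives the second claim.

By \eqref{duh} and \eqref{nelson}, $\|v_q(\tau)\|_{L^4(\gamma)}\le2\|w_X\|_{z,q,3\lambda}$. Now $\|w_X\|_{z,p,\lambda}^2$ is the integral of $|v_q|^2$ against the translate of $\gamma$ by $\sqrt{2t}(p-q)$. The density of this translate has $L^2(\gamma)$ norm $e^{t|p-q|^2}$, and the Cauchy--Schwarz inequality gives (c). The same $L^4$ bound gives (e), since
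$$\|v_0\|_{L^2(\gamma)}^3\le\|v_0\|_{L^1(\gamma)}\|v_0\|_{L^4(\gamma)}^2,\qquad\|v_0\|_{L^1(\gamma)}=\|w_X(t)\|_1 .$$

For (d), let $g=e^{a\tau}v_p$ on $[\tau_0,\tau_1]$, so that $\partial_\tau g=-(\mathcal H-a)g+tVg$. Split $g$ by the spectral projections on $\{\mathcal H\ge a\}$ and $\{\mathcal H<a\}$. Use Duhamel's formula forward from $\tau_0$ for the first part, and backward from $\tau_1$ for the second. Both propagators are contractions, so
$$\max\|g\|\le\|g(\tau_0)\|+\|g(\tau_1)\|+\tfrac14\max\|g\| ,$$
and (d) follows.
\end{proof}

The next lemma says that a cluster which is controlled about its own center behaves like a single atom when seen from another center.

\begin{lem}\label{transfer}
Let $X,Z\subset S$ and $\lambda\ell^2\ge3$. Suppose that
\begin{equation}\label{detach}
\|w_Z\|_{z,p,\mu}\le e^{\mu\ell^2}\|w_X\|_{z,p,\lambda}\qquad\mbox{for all }p\in\R^d,\ \mu\ge\lambda .
\end{equation}
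Then, for all $y,q\in\R^d$ and $\mu,\mu'\ge\lambda$, with $D=|z-y|$,
$$\|w_Z\|_{y,q,\mu}\le\exp\big((\mu-\mu')D^2+3|\mu-\mu'|D\ell+4\mu\ell^2\big)\|w_X\|_{y,q,\mu'} .$$
\end{lem}

\begin{proof}
Put $p=q+2\mu(z-y)$, $p'=q+2\mu'(z-y)$ and $\sigma=\mu+|\mu-\mu'|D/(2\ell)$. Parts (b) and (c) of Lemma~\ref{norms}, followed by \eqref{detach} and (b) again, give
$$\|w_Z\|_{z,p,\mu}\le4e^{|p-p'|^2/(8\sigma)}\|w_Z\|_{z,p',3\sigma}\le8e^{|p-p'|^2/(8\sigma)+3\sigma\ell^2}\|w_X\|_{z,p',\mu'} .$$
The last exponent is at most $\frac52|\mu-\mu'|D\ell+3\mu\ell^2$, and $8\le e^{\mu\ell^2}$. Apply (a) to both sides.
\end{proof}

\subsubsection*{The induction}

Fix the constants
$$\kappa=10^{-3},\qquad\nu_n=k\,\kappa^{-4(n+2)},\qquad\varepsilon_n=2k\sum_{i=0}^ne^{-\nu_i}<\frac14\qquad(n\ge-1).$$

\begin{Def}
A set $X\subset S$ is $(n,\ell)$-thin if $B(\xi,\ell)$ contains at most $2^n$ points of $X$ for every $\xi\in X$.
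\end{Def}

Thinness passes to subsets and to smaller $\ell$, and a $(-1,\ell)$-thin set is empty. Once a center $y$ and a vector $q$ have been fixed, we write
$$E_{X,r}(\mu)=e^{-\mu r^2}\|w_X\|_{y,q,\mu}.$$
We prove two lemmas together. The first splits off the heaviest clusters of a thin set. The second says, roughly, that $E_{X,r}$ grows if $X$ lies outside the sphere of radius $r$ about $y$ and decays if $X$ lies inside, provided that few atoms are close to the sphere.

\begin{lem}\label{clusters}
Let $n\ge0$, let $X$ be $(n,\ell)$-thin, and let $\lambda\ell^2\ge\nu_n$. Then $X$ is the disjoint union of an $(n-1,\kappa\ell)$-thin set $X'$ and a possibly empty family of sets $Z$, called clusters. Each cluster has more than $2^{n-1}$ points and has a center $z\in Z$ such that $Z\subset B(z,\ell)$ and \eqref{detach} holds.
\end{lem}

\begin{lem}\label{spheres}
Let $n\ge-1$, let $X$ be $(n,\ell)$-thin, and let $\lambda\ell^2\ge\nu_n$. Fix $y,q\in\R^d$ and $r\ge10\ell$, and assume that
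\begin{equation}\label{clear}
\#\big\{\xi\in X:\ \big||\xi-y|-r\big|\le10\kappa^{n-i}\ell\big\}\le2^{i-1},\qquad0\le i\le n .
\end{equation}
Let $M$ be the maximum of $E_{X,r}$ on the window $[\lambda,\lambda e^{2\ell/r}]$.
\begin{enumerate}
\item[(i)] If $|\xi-y|>r$ for all $\xi\in X$, then $E_{X,r}(\lambda)\le\varepsilon_nM$.
\item[(ii)] If $|\xi-y|<r$ for all $\xi\in X$, then $E_{X,r}(\mu)\le\varepsilon_nM$ for all $\mu\ge\lambda e^{2\ell/r}$.
\end{enumerate}
\end{lem}

Lemma~\ref{spheres} is trivial for $n=-1$. The following two implications therefore prove both lemmas for all $n$.

\begin{proof}[Proof of Lemma~\ref{spheres} at level $n$, given Lemma~\ref{clusters} at level $n$ and Lemma~\ref{spheres} at level $n-1$]
Decompose $X$ by Lemma~\ref{clusters}. Put $\theta=\ell/r\le1/10$ and $\lambda_i=\lambda e^{i\theta}$. Let $Z$ be a cluster with center $z$, and let $D=|z-y|$. Since $Z$ has more than $2^{n-1}$ points, \eqref{clear} with $i=n$ forces $|D-r|>9\ell$. By Lemma~\ref{transfer},
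\begin{equation}\label{slope}
E_{Z,r}(\mu)\le\exp\big((\mu-\mu')(D^2-r^2)+3|\mu-\mu'|D\ell+4\mu\ell^2\big)E_{X,r}(\mu').
\end{equation}
The set $X'$ satisfies the hypotheses of the lemma at level $n-1$, with $\kappa\ell$ in place of $\ell$ and with any starting point at least $\lambda$.

In case (i), $D^2-3D\ell-r^2\ge15r\ell$. Take $\mu'=\lambda_2$ and $\mu\in[\lambda_0,\lambda_1]$, so that $\mu'-\mu\ge\theta\mu$. The exponent in \eqref{slope} is at most $-11\mu\ell^2\le-\nu_n$. Hence, on $[\lambda_0,\lambda_1]$, the clusters contribute at most $ke^{-\nu_n}M$ in total, and $E_{X',r}\le(1+ke^{-\nu_n})M$. This interval contains the window for $X'$ that starts at $\lambda_0$. Therefore
$$E_{X,r}(\lambda)\le\big(ke^{-\nu_n}+\varepsilon_{n-1}(1+ke^{-\nu_n})\big)M\le\varepsilon_nM .$$

In case (ii), $D^2+3D\ell-r^2\le-9r\ell$. Take $\mu'=\lambda_0$ and $\mu\ge\lambda_1$, so that $\mu-\mu'\ge0.9\,\theta\mu$. The exponent is at most $-4\mu\ell^2\le-\nu_n$. So the clusters contribute at most $ke^{-\nu_n}M$ on $[\lambda_1,\infty)$, and $E_{X',r}\le(1+ke^{-\nu_n})M$ on $[\lambda_1,\lambda_2]$. Apply (ii) to $X'$ with the window that starts at $\lambda_1$, and add the bounds as before.
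\end{proof}

\begin{proof}[Proof of Lemma~\ref{clusters} at level $n$, given Lemma~\ref{spheres} at all lower levels]
\emph{Step 1: the clusters.} For $\xi\in X$, let $\rho(\xi)\in[0,\infty]$ be the least radius for which $B(\xi,\rho(\xi))$ contains more than $2^{n-1}$ points of $X$. Call $\xi$ \emph{heavy} if $\rho(\xi)\le\kappa\ell$. If two heavy points are within $\ell/2$ of each other, then by thinness their balls share a point, so they are within $2\kappa\ell$. The heavy points thus fall into classes of diameter at most $2\kappa\ell$, which are more than $\ell/2$ apart. In each class choose a center $z$ that minimizes $\rho$.

Fix a center $z$ and put $Y=X\cap B(z,\ell/2)$. Then $\#Y\le2^n$, and $\rho(\xi)\ge\rho(z)$ for all $\xi\in Y$. Call a radius $r>0$ \emph{good} if
$$\#\big\{\xi\in Y:\ \big||\xi-z|-r\big|\le10\kappa^{n-i}r\big\}\le2^{i-1},\qquad0\le i\le n-1,$$
and \emph{bad} otherwise. Measure sets of radii by $dr/r$. Each point is counted in the $i$th condition for a set of radii of measure at most $30\kappa^{n-i}$. The bad radii form a finite union of compact intervals, and by Markov's inequality their measure is at most
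\begin{equation}\label{bad}
\sum_{i=0}^{n-1}60\,(2\kappa)^{n-i}<\frac18 .
\end{equation}
In particular, every interval $(r,2r)$ contains a good radius.

Choose a good $r_z\in(\ell/100,\ell/50)$ and put $Z=X\cap B(z,r_z)$. These sets are disjoint, each has more than $2^{n-1}$ points, and together they contain all heavy points. So the remainder $X'$ is $(n-1,\kappa\ell)$-thin. Only \eqref{detach} remains to be proved.

We use the induction hypothesis in the following form. It is valid because $\kappa^{2(n-j)}\kappa^2\nu_n\ge\nu_j$ for $j<n$.
\begin{quote}
$(*)$ Let $r\le r_z$ be good, let $0\le j<n$, let $W\subset X$ be $(j,\kappa^{n-j}r)$-thin, and let $\sigma r^2\ge\kappa^2\nu_n$. Then Lemma~\ref{spheres} applies to $W$ and the sphere of radius $r$ about $z$, with the window $[\sigma,\sigma\exp(2\kappa^{n-j})]$.
\end{quote}

\emph{Step 2: growth of one cluster.} Fix $p$, and form $E$ with the norms $\|\cdot\|_{z,p,\mu}$. For $r\le r_z$, put $U(r)=X\cap B(z,r)$. Call $\sigma$ a \emph{peak at radius $r$} if
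$$E_{U(r),r}(\mu)\le E_{U(r),r}(\sigma)\qquad\mbox{for all }\mu\ge\sigma,$$
and call $\sigma r^2$ its \emph{order}. The value at a peak is positive, because the initial datum of $w_{U(r)}$ is not zero. We claim that
\begin{equation}\label{claim}
\mbox{for every $\sigma\ge\lambda/16$ there is a peak at radius $r_z$ in $[\sigma,2\sigma]$.}
\end{equation}
Note that $\nu^-:=\sigma r_z^2\ge\kappa^2\nu_n$. If $n=0$, then $Z=\{z\}$, and Lemma~\ref{norms}(b) gives $E_{Z,r_z}(\mu)\le E_{Z,r_z}(\sigma)$ for $\mu\ge2\sigma$. A maximum point on $[\sigma,2\sigma]$ is then a peak.

Let $n\ge1$, so that $\rho(z)>0$. Choose a good $r_0\in(\rho(z),2\rho(z))$; then $r_0<r_z$. Every distance $|\xi-z|>0$ with $\xi\in Y$ is bad. Take those components of the bad set in $(r_0,r_z)$ that contain such a distance, and enlarge them slightly. By \eqref{bad}, we obtain disjoint intervals with good endpoints and total measure at most $1/5$. We call them \emph{shells}, and we call the remaining subintervals of $[r_0,r_z]$ \emph{gaps}. The gaps carry no atoms. Each shell carries at least one atom, and together the shells carry fewer than $2^{n-1}$. We shall find a peak at radius $r_0$ and move it outward, keeping its order at least $\nu^-$.

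\emph{The first peak.} Since $\kappa r_0<\rho(z)$, the set $U(r_0)$ is $(n-1,\kappa r_0)$-thin. By $(*)$ and (ii), a maximum point on the window that starts at $\nu^-/r_0^2$ is a peak at radius $r_0$. Its order lies in $[\nu^-,e^{2\kappa}\nu^-]$.

\emph{Crossing a gap from $r$ to $r'$.} Let $\sigma_0$ be a peak at radius $r$, of order $\nu\ge\nu^-$. Write $U=U(r)=U(r')$ and $F(\mu)=\|w_U\|_{z,p,\mu}$. Since $r'\ge r$, the point $\sigma_0$ is also a peak at radius $r'$. Hence so is a maximum point $\sigma'$ of $E_{U,r'}$ on $[\nu/r'^2,\sigma_0]$. Its order $\nu'$ is at least $\nu$.

Put $\theta=2/\sqrt\nu$, and suppose that $\nu'>e^{3\theta}\nu$. The two maximality properties give
\begin{align*}
F(e^{-\theta}\sigma')&\le e^{-(1-e^{-\theta})\nu'}F(\sigma')\le\exp(-\theta e^{2\theta}\nu)F(\sigma'),\\
F(e^\theta\sigma_0)&\le e^{(e^\theta-1)\nu}F(\sigma_0)\le\exp(\theta e^\theta\nu)F(\sigma_0).
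\end{align*}
Let $\Psi(\mu)=\mu^{-a}F(\mu)$ with $a=(e^\theta+e^{2\theta})\nu/2$. Since $\theta(e^{2\theta}-e^\theta)\nu/2\ge2$, we get
$$\Psi(e^{-\theta}\sigma')\le e^{-2}\Psi(\sigma'),\qquad\Psi(e^\theta\sigma_0)\le e^{-2}\Psi(\sigma_0).$$
As $3e^{-2}<1$, this contradicts Lemma~\ref{norms}(d) on $[e^{-\theta}\sigma',e^\theta\sigma_0]$. So a gap, however long, multiplies the order by a factor in $[1,\exp(6/\sqrt{\nu^-})]$.

\emph{Crossing a shell from $r$ to $r'$.} Write $U=U(r)$, $U'=U(r')$ and $W=U'\setminus U$. Choose $0\le j<n$ with $2^{j-1}<\#W\le2^j$. Then $W$ is $(j,\ell')$-thin for every $\ell'$. Let $\sigma_0$ be a peak at radius $r$, of order $\nu\ge\nu^-$. Put $\theta=2\kappa^{n-j}$, $\sigma_i=\sigma_0e^{i\theta}$, and
$$\alpha=E_{U,r}(\sigma_0),\qquad M_1=\max_{[\sigma_0,\sigma_1]}E_{U',r},\qquad M=\max_{[\sigma_0,\sigma_3]}E_{U',r'} .$$
On $[\sigma_0,\sigma_1]$ we have $E_{W,r}\le M_1+\alpha$. By $(*)$ and (i),
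$$\alpha\le M_1+E_{W,r}(\sigma_0)\le M_1+\tfrac14(M_1+\alpha),$$
and so $\alpha\le2M_1\le2e^{\sigma_1(r'^2-r^2)}M$.

Because $r$ is good and $\#W>2^{j-1}$, we have $r'-r>5\theta r$. Hence $(\sigma_2-\sigma_1)(r'^2-r^2)\ge10\theta^2\nu\ge\nu_j$, and
$$E_{U,r'}(\mu)\le e^{-\mu(r'^2-r^2)}\alpha\le M/4\qquad\mbox{for }\mu\ge\sigma_2 .$$
Thus $E_{W,r'}\le5M/4$ on $[\sigma_2,\sigma_3]$. By $(*)$ and (ii), $E_{W,r'}\le5M/16$ on $[\sigma_3,\infty)$, and consequently $E_{U',r'}\le M$ there. A point of $[\sigma_0,\sigma_3]$ where $M$ is attained is therefore a peak at radius $r'$. The order has been multiplied by a factor in $[1,e^{3\theta}(r'/r)^2]$.

\emph{The total loss.} For each shell, $3\theta=6\kappa^{n-j}\le24\kappa\,2^{-n}\#W$. There are at most $2^n$ gaps, and $6\cdot2^n/\sqrt{\nu^-}\le\kappa$. The logarithm of the product of all the factors is thus at most
$$2\kappa+24\kappa+\tfrac25+\kappa<\ln2 .$$
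This proves \eqref{claim}. Using \eqref{claim} with $\sigma=\lambda/16$, and then Lemma~\ref{norms}(b), we find that every cluster satisfies
\begin{equation}\label{own}
\|w_Z\|_{z,p,\mu}\le e^{\mu(\ell/50)^2}\|w_Z\|_{z,p,\lambda/8}\qquad\mbox{for all }p\in\R^d,\ \mu\ge\lambda/8 .
\end{equation}

\emph{Step 3: a bound on cancellation.} We show that, for all $y,q$ and every cluster $Z$,
\begin{equation}\label{nocancel}
\|w_Z\|_{y,q,\lambda}\le4e^{\lambda(\ell/50)^2}\|w_X\|_{y,q,\lambda}.
\end{equation}
Given $y$ and $q$, it is enough to treat the cluster $Z$ whose norm is largest. By Lemma~\ref{norms}(a), after changing $q$ we may assume that $y$ is its center $z$. Put $r=r_z$. By \eqref{claim} there is a peak $\sigma\in[\lambda/8,\lambda/4]$ at radius $r$. Let
$$I=[\sigma,\sigma e^{2\kappa}]\subset[\lambda/8,\lambda/2],\qquad\alpha=E_{Z,r}(\sigma),\qquad M=\max_IE_{X,r}.$$
Then $\|w_Z\|_{z,q,\lambda}\le e^{\lambda r^2}\alpha$ and $M\le2\|w_X\|_{z,q,\lambda}$.

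Any other cluster $\tilde Z$ has its center at a distance $D>\ell/2$ from $z$. By \eqref{own}, Lemma~\ref{transfer} applies with both sets equal to $\tilde Z$, and with $\lambda/8$ and $\ell/50$ in place of $\lambda$ and $\ell$. Taking $\mu'=\lambda$, we obtain
$$\|w_{\tilde Z}\|_{z,q,\mu}\le e^{-\lambda\ell^2/10}\|w_{\tilde Z}\|_{z,q,\lambda}\le e^{-\lambda\ell^2/10+\lambda r^2}\alpha,\qquad\mu\in I .$$
Hence $\sum_{\tilde Z\ne Z}E_{\tilde Z,r}\le\alpha/10$ on $I$, and so $E_{X',r}\le M+\frac{11}{10}\alpha$ on $I$. The set $X'$ is $(n-1,\kappa r)$-thin and lies outside $B(z,r)$; it is empty if $n=0$. By $(*)$ and (i),
$$\alpha\le M+\tfrac1{10}\alpha+E_{X',r}(\sigma)\le M+\tfrac1{10}\alpha+\tfrac14\big(M+\tfrac{11}{10}\alpha\big).$$
Thus $\alpha\le2M$, which proves \eqref{nocancel}.

Finally, \eqref{own}, Lemma~\ref{norms}(b) and \eqref{nocancel} give, for $\mu\ge\lambda$,
$$\|w_Z\|_{z,p,\mu}\le8e^{2\mu(\ell/50)^2}\|w_X\|_{z,p,\lambda}\le e^{\mu\ell^2}\|w_X\|_{z,p,\lambda}.$$
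This is \eqref{detach}.
\end{proof}

\subsubsection*{Conclusion of the proof}

Let $t$ be the time in the theorem. Choose $n\ge0$ with $2^{n-1}<k\le2^n$, and put
$$\nu=4\nu_n,\qquad\mu_0=\frac1{4t},\qquad\lambda=\frac{\mu_0}{140k^2},\qquad\ell=\sqrt{\nu/\lambda}.$$

We first show that every $X\subset S$ can be partitioned into sets $Z$, with centers $z\in Z$, that satisfy \eqref{detach} for these $\lambda$ and $\ell$. Let $\ell_i=\kappa^{n-i}\ell/2$, so that $\lambda\ell_i^2\ge\nu_i$. The set $X_n=X$ is $(n,\ell_n)$-thin. Repeated use of Lemma~\ref{clusters} produces $(i,\ell_i)$-thin remainders $X_n\supset X_{n-1}\supset\dots\supset X_{-1}=\emptyset$. By that lemma with $\mu=\lambda$, and by Lemma~\ref{norms}(a),
$$\|w_{X_{i-1}}\|_{y,q,\lambda}\le\big(1+ke^{\lambda\ell_i^2}\big)\|w_{X_i}\|_{y,q,\lambda}\le e^{2\lambda\ell_i^2}\|w_{X_i}\|_{y,q,\lambda}$$
for all $y,q$. Hence $\|w_{X_i}\|_{y,q,\lambda}\le e^{3\lambda\ell^2/4}\|w_X\|_{y,q,\lambda}$. Since $\ell_i\le\ell/2$, the clusters of all levels satisfy \eqref{detach}.

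Now link two points of $S$ if they are within $4\ell$ of each other, and call the connected components \emph{groups}. Each group has diameter at most $4k\ell$. Partition each group into clusters as above. Let $M$ be the largest value of $\|w_X\|_{y,0,\lambda}$ over all groups $X$ and points $y\in X$, and fix $X$ and $y$ that attain it. Every cluster of every group satisfies
\begin{equation}\label{upper}
\|w_Z\|_{z,0,\mu}\le e^{\mu\ell^2}M,\qquad\mu\ge\lambda .
\end{equation}
Apply Lemma~\ref{transfer} to the clusters of $X$, with $\mu=3\lambda$, $\mu'=\lambda$ and $D\le4k\ell$. Summing gives $\|w_X\|_{y,0,3\lambda}\le ke^{68k^2\nu}M$. By \eqref{duh} and Lemma~\ref{norms}(e),
$$\|w_X(t)\|_1\ge\tfrac12\|w_X(1/(4\lambda))\|_1\ge\frac{M}{8k^2e^{136k^2\nu}}\ge e^{-137k^2\nu}M .$$

Let $\Omega_0=\{x:\dist(x,X)\le\dist(x,S\setminus X)\}$. If $z\in X$, the complement of $\Omega_0$ is covered by at most $k$ half-spaces at distance at least $2\ell$ from $z$. If $z\in S\setminus X$, the same is true of $\Omega_0$ itself. The integral of $G_t(\cdot-z)$ over such a half-space is at most $e^{-4\mu_0\ell^2}$. So \eqref{upper} and Lemma~\ref{norms}(f) give
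$$\int_{\R^d\setminus\Omega_0}|w_X(t)|\,dx+\int_{\Omega_0}|w_{S\setminus X}(t)|\,dx\le k^{3/2}e^{-\mu_0\ell^2}M=k^{3/2}e^{-140k^2\nu}M .$$
It follows that
$$\|w(t)\|_1\ge\int_{\Omega_0}|w(t)|\,dx\ge\tfrac12e^{-137k^2\nu}M .$$
By \eqref{upper}, for $\mu=\mu_0$ and for $\mu=2\mu_0$,
$$\sum_Z\|w_Z\|_{z,0,\mu}\le ke^{280k^2\nu}M\le e^{420k^2\nu}\|w(t)\|_1 ,$$
where the sum runs over all clusters. Since $\kappa^{-4}<2^{40}$ and $2^{n+2}<8k$,
$$420k^2\nu\le1680\,k^3(8k)^{40}\le(10k)^{43}.$$
Lemma~\ref{norms}(f) now gives \eqref{dbl} when $\mu=2\mu_0$, and \eqref{loc} when $\mu=\mu_0$.\qed

\subsection{Examples}\label{examples}

Take $m=1$ and $x_0=0$, and let $e_1$ be the first coordinate vector.

\emph{The size of the array.} Let $f=0$, and place $2s$ atoms on the line $\R e_1$. The solution at time $T$ vanishes on the hyperplanes $x_1=hj$, $|j|\le J$, as soon as the amplitudes satisfy $2J+1$ homogeneous linear equations. Hence $s$-sparse observability requires $2J+1\ge2s$.

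\emph{The exponents.} Let $f=0$ and $D_l=\sum_{i=0}^l(-1)^i\binom li\delta_{i\varrho e_1}$. As $\varrho\to0$, we have $\varrho^{-l}G_t*D_l\to\partial_1^lG_t$. Taking $l=k-1$ shows that the constant in \eqref{dbl} is at least $2^{(k-1)/2}$. The measure $D_{2s-1}$ is a difference of two $s$-sparse data. Its readings are $O(\varrho^{2s-1})$, its total variation is constant, and its bounded Lipschitz norm is of order $\varrho$. So in Theorem~\ref{recover} the H\"older exponent cannot exceed $1/(2s-1)$, and the power of $1/\varrho$ cannot be less than $2s-1$.

\emph{Nonlocal terms.} A Lipschitz bound in a Hilbert norm, as assumed in \cite{Ta}, cannot replace the pointwise bound on $f$. For every finite array and every $L>0$, we construct a function $w$ such that $w(0)$ consists of four atoms,
$$\|\partial_tw-\Delta w\|_2\le L\|w\|_2\qquad\mbox{and}\qquad Aw(T)=0 .$$
Let $g(t)=\varrho^{-3}G_t*D_3$. Translates of $G_T$ are linearly independent, so there is $\phi$ with $A(G_T*\phi)=Ag(T)$ and $\|\phi\|_2\le M$, where $M$ does not depend on $\varrho$. Since $\|\partial_1^3G_t\|_2$ is a multiple of $t^{-3/2-d/4}$, we can fix $t_1<T$ such that $\|g(t)\|_2\ge2M$ for $t\le t_1$ and all small $\varrho$. For the same reason, $I=\int_{\varrho^2}^{t_1}\|g\|_2\,dt$ tends to infinity as $\varrho\to0$.

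Let $\chi(0)=0$, with $\chi'=\|g\|_2/I$ on $(\varrho^2,t_1)$ and $\chi'=0$ elsewhere. Put $w(t)=g(t)-\chi(t)\,G_t*\phi$. Then $Aw(T)=0$ and $\|\partial_tw-\Delta w\|_2\le(2M/I)\|w\|_2$, which is the required bound once $\varrho$ is small.

\end{document}
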